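# The Square-Root Law of Client Sampling: Tight Bounds for Nonconvex Federated Learning with Many Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Guo, Lin and Tang proposed to sample clients in federated learning (FL) according to their gradient diversity and local variance, with probabilities that minimize a convergence bound. We determine the best rate that any sampling rule can reach when the server may process the replies arbitrarily.

There are $m$ clients with $L$-smooth objectives in unrestricted dimension, known diversity bounds $\zeta_i$, known noise bounds $\sigma_i$, and initial gap $\Delta$. A round calls $n$ clients, with repetition allowed. Each call runs at most $K\ge2$ local SGD steps of size at most $1/(KL)$ from up to two starting points. For small $\epsilon$ and $m\ge\zeta_{\max}^2/\epsilon^2$, the optimal number of rounds to reach an $\epsilon$-stationary point is

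$$\Theta\left(\frac{L\Delta}{n\epsilon^3}\Big(\frac1m\sum_i\sqrt{\zeta_i}\Big)^2+\frac{L\Delta}{nK\epsilon^4}\Big(\frac1m\sum_k(k/m)^{1/5}\sigma_{(k)}^{4/5}\Big)^{5/2}\right),$$

where $\sigma_{(k)}$ is the $k$-th largest noise bound. The constants are absolute, and there are no logarithmic factors. Under analogous conditions we also find the optimal rate for each fixed sampling distribution. With exact gradients, sampling in proportion to diversity has the same rate as uniform sampling, while sampling in proportion to its square root is optimal.

## 1 Introduction

A federated server can contact only a few clients per round, so it must decide how often to contact each one. Two properties of a client matter for this decision. Its gradient diversity $\zeta_i$ measures how far its gradient is from the global gradient. Its local variance $\sigma_i^2$ measures the noise in its samples. Wang et al. (2022) combine the two in FedSRC-D, which samples with

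$$p_i\propto\sqrt{\alpha_1\zeta_i^2+\alpha_2\sigma_i^2}.$$

Its advantage over uniform sampling comes from the Cauchy–Schwarz inequality, which replaces a quadratic mean of the client scores by their arithmetic mean.

This rule minimizes an upper bound for a server that uses each reply once. That leaves open whether the arithmetic mean is the true limit, and whether the same probabilities suit a better server.

For large populations and high accuracy, both answers are negative. A smooth client gradient needs many steps to change by a large amount. Replies from very diverse or very noisy clients should therefore be remembered for longer, which reduces the need to sample those clients often. We compute the resulting tradeoff up to absolute constants.

### 1.1 Contributions

The results concern the protocol of Section 3, under the assumptions and the accuracy and population conditions of Section 4.

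- We prove a lower bound for each profile $(\zeta_i,\sigma_i)_{i\le m}$ against randomized servers with adaptive client selection. A server with i.i.d. sampling and stateless clients attains it (Theorem 4.3).
- We determine the optimal rate for a prescribed sampling distribution (Theorems 4.1 and 4.2). With exact gradients, diversity-proportional sampling can be worse than square-root sampling by an arbitrarily large factor.
- We show that the optimal noise coefficient is a rank-weighted mean of the $\sigma_i$. No power mean has the right order on all profiles.
- We show that the diversity term cannot decay as fast as Corollary 4.7 of Wang et al. (2022) states (Section 5).

## 2 Related Work

**Client sampling in FL.** Chen et al. (2020), Rizk et al. (2020) and Wang et al. (2022) choose probabilities by minimizing a variance or a convergence bound. Tyurin et al. (2022) combine variance reduction with sampling based on smoothness constants. Variance-reduced methods reach rates of order $\epsilon^{-3}$ in terms of one population-wide heterogeneity constant (Fang et al., 2018; Karimireddy et al., 2020; Patel et al., 2022).

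**Unequal local variances.** The closest result on noise is due to Chen, Wei and Luo (2026). They obtain the sample complexity $\Theta(L\Delta\bar\sigma^2/\epsilon^4+mL\Delta/\epsilon^2)$, where $\bar\sigma$ is the arithmetic mean. Their lower bound allows $mL$-smooth clients, whereas our clients are $L$-smooth. Under mean-squared smoothness of the samples, which we do not assume, they also give an $\epsilon^{-3}$ lower bound involving the $2/3$-power mean.

**Lower bounds.** Gated chains and bounded radial maps come from Carmon et al. (2020) and Arjevani et al. (2023). Peng, Tang and Jia (2026) prove the tight bound $\Omega(m+\sqrt m\,L\Delta/\epsilon^2)$ for individually smooth finite sums by spreading each hidden direction over many components. We use this idea as well.

Their nonconvex instance has one length scale and treats all components alike. One scale cannot give our result: if $G$ scales contribute equally to $\sum_i\sqrt{\zeta_i}$, keeping only one loses a factor $G^2$. Our construction forces the server to work at all scales simultaneously.

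**Other borrowed ideas.** Our estimator uses multilevel telescoping (Giles, 2008; Zhou et al., 2020) and Tukey's (1977) twicing correction. Updating different summands on different time scales is the principle of gradient sliding (Lan, 2016). A tie between uniform and proportional allocation, with the square root optimal, also occurs in peer-to-peer replication (Cohen and Shenker, 2002).

## 3 Preliminaries

**Objective.** We minimize $f=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$, starting from $x_0=0$. The goal is an output $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. The client parameters $\zeta_i>0$ and $\sigma_i\ge0$ are defined in Section 4.1. We write $C,c$ for positive absolute constants.

**Protocol.** Fix $K\ge2$. Each of $R$ rounds consists of $n$ calls, and a client may be called repeatedly with fresh samples. In a call, the server supplies up to two starting points and a step size $\eta_L\in[0,1/(KL)]$. The client runs local SGD from each point, for at most $K$ steps in total, and returns all stochastic gradients. The server is otherwise arbitrary and may be randomized.

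Let $N_i$ count the calls to client $i$. An algorithm *follows* a distribution $p$ if $\mathbb EN_i\le nRp_i$ on every instance. This includes i.i.d. sampling from $p$ and every correlated design with the same frequencies.

Let $R_p(\epsilon)$ be the least $R$ for which an algorithm following $p$ reaches the goal on all instances, in all dimensions. Define $R_\star(\epsilon)$ in the same way with no restriction on client selection.

**Sampling costs.** Put $\nu_i=\sigma_i^2/p_i$, with $\nu_i=0$ if $\sigma_i=0$. Let $k_i\in\{1,\dots,m\}$ be the rank of $\nu_i$ in decreasing order, with ties broken arbitrarily. Define

$$Z(p)=\frac1{m^2}\sum_i\frac{\zeta_i}{p_i},\qquad V(p)=\Big(\frac1{m^2}\sum_ik_i^{1/3}\nu_i^{2/3}\Big)^{3/2}.\tag{1}$$

We also use

$$a_i=\Big(\frac{\nu_i}{k_iV(p)}\Big)^{1/3},\qquad \Lambda(p)=\frac{\sum_i\nu_i}{m^2V(p)}.$$

When $V(p)>0$, Hölder's inequality gives $\Lambda(p)\ge1$, and the definitions give

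$$\frac1{m^2}\sum_ik_ia_i^2=\frac1{m^2V(p)}\sum_{i:\nu_i>0}\frac{\nu_i}{a_i}=1.\tag{2}$$

If all $\sigma_i$ vanish, set $a_i=0$ and $\Lambda(p)=1$. We omit the argument $p$ when it is clear.

**Algorithm description.** Define the moving average $(M_\ell h)_t=2^{-\ell}\sum_{s=0}^{2^\ell-1}h_{t-s}$. Let $\ell_i$ and $J_i$ be the least nonnegative integers with

$$2^{\ell_i}\ge\min\{a_i,\Lambda\},\qquad 2^{J_i}\ge\zeta_i/\epsilon.$$

Condition (A) below ensures $\ell_i\le J_i$. On the levels $\ell_i\le\ell\le J_i$, define probabilities

$$\omega_{i\ell}\propto2^{-(\ell-\ell_i)/2}+2^{-(J_i-\ell)/2}.$$

Let $\kappa_{i\ell}(s)$ be the coefficient at lag $s$ of the filter $(2I-M_{\ell_i})M_\ell$.

> **Algorithm 1 (sampling with client-specific memory).**
> Set $B=Z/\epsilon+V/(K\epsilon^2)$, $\bar n=n\lceil2^{18}B/n\rceil$, $\eta=1/(64L)$, $T=\lceil256L\Delta/\epsilon^2\rceil$ and $t_0=2^{1+\max_iJ_i}$. Put $x_t=0$ for $t\le0$.
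>
> For $t=-t_0,\dots,T-1$:
> 1. Use $\bar n/n$ rounds to make $\bar n$ independent calls. In each, draw $i\sim p$ and then $\ell\sim\omega_i$.
> 2. With $\eta_L=0$, obtain a minibatch estimate $\hat d$. If $\ell<J_i$, estimate $\frac12(\nabla F_i(x_t)-\nabla F_i(x_{t-2^\ell}))$ from $\lfloor K/2\rfloor$ samples per point. If $\ell=J_i$, estimate $\nabla F_i(x_t)$ from $K$ samples.
> 3. If $t\ge0$, set $x_{t+1}=x_t-\eta g_t$, where
> $$g_t=\frac1{\bar n}\sum_{t'\le t}\ \sum_{\text{calls }(i,\ell,\hat d)\text{ at }t'}\frac{\kappa_{i\ell}(t-t')}{mp_i\omega_{i\ell}}\,\hat d.$$
>
> Output a uniformly chosen point of $x_0,\dots,x_{T-1}$.

## 4 Theoretical analysis

We first give matching bounds for a fixed distribution $p$ with positive entries, and then optimize over all selection rules.

### 4.1 Assumptions

**Assumption 1 (Smoothness and gap).** Each $\nabla F_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

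**Assumption 2 (Local variance).** Each stochastic gradient of client $i$ uses a fresh sample, is unbiased, and has variance at most $\sigma_i^2$.

**Assumption 3 (Gradient diversity).** $\|\nabla F_i(x)-\nabla f(x)\|\le\zeta_i$ for all $x$ and $i$.

The server knows these parameters. Assumption 3 implies the dissimilarity assumption of Wang et al. (2022) with $\sigma_G^2=\frac1m\sum_i\zeta_i^2$.

Let $c_0\in(0,1/6]$ be the absolute constant fixed in Appendix C. We use two conditions:

$$\epsilon\le c_0\min\Big\{\frac{L\Delta}{\zeta_{\max}},\ \frac{\zeta_{\min}}n,\ \frac{\zeta_{\min}}{\Lambda(p)}\Big\},\tag{A}$$

$$p_i\zeta_iZ(p)\le\epsilon^2\quad\text{and}\quad\epsilon\le c_0\frac{(mp_iZ(p))^2}{\zeta_i}\qquad\text{for all }i.\tag{B}$$

They describe the cross-device regime. Fix finitely many client types $(\zeta_i,\sigma_i,mp_i)$ and their proportions. As $m$ grows, $Z$ stays constant and $\Lambda$ stays bounded. Both conditions then hold for all small $\epsilon$ once $m$ exceeds a multiple of $\epsilon^{-2}$ that depends on the types.

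Some population condition is necessary. With exact gradients, $O(m+\sqrt m\,L\Delta/\epsilon^2)$ queries always suffice (Fang et al., 2018).

### 4.2 Optimal convergence rate for a given sampling distribution

Write

$$\mathcal R(p)=\frac{L\Delta\,Z(p)}{n\epsilon^3}+\frac{L\Delta\,V(p)}{nK\epsilon^4}.$$

**Theorem 4.1 (Upper bound).** Under Assumptions 1–3 and (A), Algorithm 1 follows $p$, uses at most $C\mathcal R(p)$ rounds, and satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

**Theorem 4.2 (Lower bound).** Suppose (A) and (B) hold. Consider any algorithm in the protocol of Section 3 that follows $p$ and uses $R\le c\mathcal R(p)$ rounds. There is an instance satisfying Assumptions 1–3 on which, with probability at least $1/2$, every query point and the output have $\|\nabla f\|>2\epsilon$. Consequently $R_p(\epsilon)=\Theta(\mathcal R(p))$.

The proofs are in Appendices B and C. The hard function has a public clock coordinate and a hidden target that moves with the clock. Each client group holds one component of the target, which changes on that group's time scale. The key needed to advance the clock is released only when most of the target has been learned. Components are checked separately, so passing a check reveals nothing about those still unknown.

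### 4.3 Optimal sampling probability

Number the clients so that $\sigma_1\ge\dots\ge\sigma_m$, and define

$$p_i^\zeta\propto\sqrt{\zeta_i},\qquad p_i^\sigma\propto i^{1/5}\sigma_i^{4/5},$$

$$Z_\star=\Big(\frac1m\sum_i\sqrt{\zeta_i}\Big)^2,\qquad V_\star=\Big(\frac1m\sum_i(i/m)^{1/5}\sigma_i^{4/5}\Big)^{5/2}.$$

If all $\sigma_i$ vanish, take $p^\sigma=p^\zeta$.

**Theorem 4.3 (Optimal client selection).** Suppose Assumptions 1–3 hold, (A) holds for $p^\sigma$, and $m\ge\zeta_{\max}^2/\epsilon^2$. In the protocol of Section 3,

$$R_\star(\epsilon)=\Theta\Big(\frac{L\Delta\,Z_\star}{n\epsilon^3}+\frac{L\Delta\,V_\star}{nK\epsilon^4}\Big).$$

The lower bound allows adaptive client selection. The upper bound is attained with i.i.d. sampling from $\frac12(p^\zeta+p^\sigma)$.

**Remark 4.4 (Arbitrary gradient methods).** For $n=1$ and $K=2$, the protocol can simulate every randomized algorithm that queries stochastic client gradients, at one round per query. Under the same conditions, the query complexity of this whole class is therefore $\Theta(L\Delta Z_\star/\epsilon^3+L\Delta V_\star/\epsilon^4)$.

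## 5 Discussion on FedSRC-D

All comparisons of rates below are within the regimes of the theorems.

**Proportional sampling ties with uniform sampling.** With exact gradients, FedSRC-D evaluated at the diversity bounds uses $p_i^D\propto\zeta_i$. By (1),

$$Z(p^D)=Z(\text{uniform})=\frac1m\sum_i\zeta_i.$$

The two rules thus have the same optimal rate. If a fraction $q$ of the clients has $\zeta_i=q^{-2}$ and the rest have $\zeta_i=1$, this coefficient is at least $1/q$, while $Z_\star\le4$.

Recomputing the true diversities in every round does not remove the loss, provided the server receives the resulting probabilities at a fixed finite precision (Appendix D.2).

**The arithmetic mean of the noise levels can be beaten.** The inequality $i\sigma_i^{2/3}\le\sum_j\sigma_j^{2/3}$ gives

$$V_\star\le\Big(\frac1m\sum_i\sigma_i^{2/3}\Big)^3\le\bar\sigma^2.$$

Take $\sigma_i=\max\{q,i/m\}^{-3/2}$ with $1/m\le q\le1/2$. The three quantities then have orders $\log^{5/2}(1/q)$, $\log^3(1/q)$ and $1/q$. Each power mean with exponent below $2/3$ stays bounded as $q\to0$. Hence no power mean describes the optimal rate.

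**A limit on the rate claimed for unbiased sampling.** Apply Corollary 4.7 of Wang et al. (2022) with uniform sampling, exact gradients and equal $\zeta_i$. Use their step sizes $\eta_L=1/(\sqrt RKL)$ and $\eta=\sqrt{Kn}$, with $K=R/n$. The corollary then gives $\min_t\mathbb E\|\nabla f(x_t)\|^2=O(1/R)$, uniformly in $m$.

Theorem 4.2 gives $\Omega(R^{-2/3})$ for large $m$, uniformly in $K$, so that bound cannot hold in general. Its proof sums descent inequalities for a surrogate objective that changes between rounds, and these do not telescope.

## 6 Implementation and limitations

Clients in Algorithm 1 keep no state. The server stores $O(\zeta_{\max}/\epsilon)$ past iterates and partial sums. We have not optimized the constants or run experiments, and we assume the bounds $\zeta_i,\sigma_i$ are known.

The upper bound samples with replacement, while the lower bounds also cover sampling without replacement. If a client may place its $K$ queries anywhere, our noise lower bound is unchanged, but our proof of the diversity lower bound loses a factor $O(K)$. We do not determine the exact rate in that model for large $K$, or the rate for small populations.

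## A Techniques

**Lemma A.1 (Biases at different scales add in squares).** Let $h^1,\dots,h^J$ be vector sequences on $\mathbb Z$, each with finitely many nonzero increments. Then

$$\sum_t\Big\|\sum_\ell\big((I-M_\ell)^2h^\ell\big)_t\Big\|^2\le\frac83\sum_\ell4^\ell\sum_t\|h_t^\ell-h_{t-1}^\ell\|^2.$$

*Proof.* The symbol of $M_\ell$ is $M_\ell(z)=2^{-\ell}\sum_{s<2^\ell}z^s$. So $(I-M_\ell)^2$ acts on the increments through the polynomial $Q_\ell(z)=(1-M_\ell(z))^2/(1-z)$.

For $|z|=1$ and $z\ne1$, we have $|1-M_\ell(z)|\le\min\{2^{\ell-1}|1-z|,2\}$. With $y_\ell=2^\ell|1-z|/4$, this gives

$$|Q_\ell(z)|\le2^\ell\min\{y_\ell,1/y_\ell\}.$$

Summing two geometric series yields $\sum_\ell4^{-\ell}|Q_\ell(z)|^2\le8/3$. Apply Cauchy–Schwarz at each frequency, and then Parseval's identity. ∎

Let $\psi(w)=w/\sqrt{1+\|w\|^2}$. It has norm below one, and its first two derivatives are bounded independently of the dimension.

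**Lemma A.2 (Radial map).** Let $\|e\|=1$ and $z(w)=\langle e,\psi(w)\rangle$. If $z(w)\le4/5$ and $\alpha\ge1$, then $\|-\alpha\nabla z(w)+\psi(w)/10\|>1/125$.

*Proof.* Put $r=(1+\|w\|^2)^{-1/2}$. Then $\nabla z=r(e-z\psi)$, $\|\psi\|^2=1-r^2$ and $1-z^2\ge r^2$. Hence

$$\langle\nabla z,e-\psi\rangle=r(1-z^2-zr^2)\ge r^3(1-z).$$

It follows that

$$\Big\langle-\alpha\nabla z+\frac\psi{10},\ \psi-e\Big\rangle\ge\frac{r^3}5+\frac1{10}\Big(\frac15-r^2\Big)\ge\frac1{50}-\frac1{270}>\frac2{125},$$

where the minimum is at $r=1/3$. Finally, $\|\psi-e\|\le2$. ∎

**Lemma A.3 (Balanced covering).** Start with cells of zero load. At step $i$, add $h_i\in[0,h]$ to any prescribed number of the least loaded cells. Then any two loads always differ by at most $h$.

*Proof.* A difference changes only when exactly one of the two cells is chosen. That cell was the lighter one, so a difference in $[0,h]$ moves into $[-h,h]$. ∎

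## B Proof of Theorem 4.1

For a random sequence $Y$, write $[Y]=(\frac1T\sum_{t=0}^{T-1}\mathbb E\|Y_t\|^2)^{1/2}$. All moments below are finite, by induction on $t$. Set

$$P=[\nabla f(x_\cdot)],\quad \mathcal E=[g-\nabla f(x_\cdot)],\quad\delta=L\eta[g],\quad X=P+\epsilon+2\delta.$$

Extend $x_t=x_T$ for $t>T$, and let $h_{i,t}=\nabla F_i(x_t)$. Smoothness gives

$$\frac1T\sum_{t\in\mathbb Z}\mathbb E\|h_{i,t}-h_{i,t-1}\|^2\le\delta^2.\tag{3}$$

**Decomposition.** Let $d_{i\ell,t}$ be the vector estimated in step 2 of the algorithm. For $\ell<J_i$ we have $M_\ell d_{i\ell}=(M_\ell-M_{\ell+1})h_i$. Therefore $\sum_{\ell=\ell_i}^{J_i}M_\ell d_{i\ell}=M_{\ell_i}h_i$.

Subtract from each summand of $g_t$ its conditional mean given all earlier calls. Since $(2I-M)M=I-(I-M)^2$, we obtain

$$g_t=\nabla f(x_t)-e_t+\xi_t,\qquad e=\frac1m\sum_i(I-M_{\ell_i})^2h_i.$$

For each fixed $t$, the vector $\xi_t$ is a sum of martingale differences.

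**Bias.** Let $m_\ell$ count the clients with $\ell_i=\ell$. Level zero has no bias, since $M_0=I$. For $\ell\ge1$, these clients satisfy $2^\ell<2a_i$. Their ranks are distinct, so $m_\ell^2\le2\sum_{i:\ell_i=\ell}k_i$.

Apply Lemma A.1 to $h^\ell=\frac1m\sum_{i:\ell_i=\ell}h_i$. By (3) and (2),

$$[e]^2\le\frac83\delta^2\sum_{\ell\ge1}\frac{4^\ell m_\ell^2}{m^2}\le\frac{64}3\delta^2\le25\delta^2.$$

**Variance.** The kernel $\kappa_{i\ell}$ is supported on $0\le s<2^{\ell+1}$ and is bounded in absolute value by $2^{1-\ell}$. Thus $\sum_s\kappa_{i\ell}(s)^2\le8\cdot2^{-\ell}$.

For every such lag $s$, we claim that $[d_{i\ell,\cdot-s}]\le2^\ell X$. For $\ell<J_i$, inequality (3) bounds the left side by $2^{\ell-1}\delta$. For $\ell=J_i$, Assumption 3 and (3) bound it by $P+\zeta_i+s\delta$. Both bounds are at most $2^\ell X$.

Each $\hat d$ has conditional variance at most $2\sigma_i^2/K$. Orthogonality of martingale differences gives

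$$[\xi]^2\le\frac8{\bar nm^2}\sum_i\sum_\ell\frac1{p_i\omega_{i\ell}}\Big(2^\ell X^2+\frac{2\sigma_i^2}{K2^\ell}\Big).$$

The normalizing constant of $\omega_i$ is below $7$. Geometric summation gives

$$\sum_\ell\frac{2^\ell}{\omega_{i\ell}}\le25\cdot2^{J_i},\qquad\sum_\ell\frac{2^{-\ell}}{\omega_{i\ell}}\le25\cdot2^{-\ell_i}.$$

We have $2^{J_i}\le2\zeta_i/\epsilon$. When $\nu_i>0$, we also have $2^{-\ell_i}\le1/a_i+1/\Lambda$, so (2) gives $m^{-2}\sum_i\nu_i2^{-\ell_i}\le2V$. Hence

$$[\xi]^2\le\frac{200}{\bar nm^2}\sum_i\frac1{p_i}\Big(2^{J_i}X^2+\frac{2\sigma_i^2}{K2^{\ell_i}}\Big)\le\frac{800B}{\bar n}X^2\le\frac{X^2}{256}.\tag{4}$$

**Descent.** We now have $\mathcal E\le5\delta+X/16$ and $\delta\le(P+\mathcal E)/64$. Together these imply $\mathcal E\le(P+\epsilon)/4$. Since $\eta\le1/L$,

$$f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2+\frac\eta2\|g_t-\nabla f(x_t)\|^2.$$

Summing over $t$ gives

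$$P^2\le\frac{128L\Delta}T+\mathcal E^2\le\frac{\epsilon^2}2+\frac{P^2+\epsilon^2}8,$$

so $P\le\epsilon$.

**Rounds.** Condition (A) gives $T+t_0\le CL\Delta/\epsilon^2$. By Cauchy–Schwarz, $Z\ge\zeta_{\min}$, so (A) also gives $B\ge n$. The number of rounds is therefore $(T+t_0)\bar n/n\le C\mathcal R(p)$. ∎

## C Proof of Theorem 4.2

Put $\bar\epsilon=\epsilon/c_0$ and $N=\lfloor L\Delta/\bar\epsilon^2\rfloor$. By (A), $\bar\epsilon\le\zeta_{\min}$ and $N\ge1$.

### C.1 The hard function

Split $D$ coordinates into $D_0$ equal cells. The number $D_0$ is fixed first, and $D$ will be a large multiple of it. All matrices below are diagonal and constant on cells. Write $|W|=\|W\|_F/\sqrt D$.

A *design* consists of finitely many disjoint client groups $I_g$, time scales $\tau_g\ge1$, and amplitudes $s_g>0$ with $\sum_gs_g^2=1$. Each $i\in I_g$ has a matrix $W_i$ and a finitely supported random matrix $\hat W_i$ with mean $W_i$. We require

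$$\frac1m\sum_{i\in I_g}W_i=s_gI,\qquad|W_i|\le100\tau_g,\qquad\bar\epsilon\tau_g\le\zeta_i,\qquad|\hat W_i-W_i|\le\frac{100\sigma_i}{\bar\epsilon}.\tag{5}$$

Fix the following smooth functions with values in $[0,1]$.

- $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,3/4]$, and equals $1$ on $[4/5,\infty)$.
- $\rho$ vanishes outside $(-1,1)$, and $\sum_{b\in\mathbb Z}\rho(t-b)^2=1$.
- $\chi$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.
- $\varphi$ equals $1$ on $[0,2]$, vanishes on $[20,\infty)$, and satisfies $|r\varphi'(r)|\le1/2$. Such a function exists because $\ln10>2$.

The variable is $x=(t,y,w)$, where $t\in\mathbb R$ is the clock. The vector $y$ has blocks $y_{g,b}\in\mathbb R^D$ for $0\le b\le\lceil N/\tau_g\rceil$. The vector $w$ has blocks $w_1,\dots,w_N\in\mathbb R^D$. Write $y_g=(y_{g,b})_b$ and $\rho_{g,b}=\rho(t/\tau_g-b)$. A block $(g,b)$ is *active* if $|t/\tau_g-b|<1$. At most two blocks per group are active.

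Draw secrets $u_{g,b}$ and keys $e_k$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Set

$$z_k=\langle e_k,\psi(w_k)\rangle,\qquad\gamma_k=\Gamma(z_k),\qquad\theta_{g,b}=\Gamma\big(\langle u_{g,b},\psi(10y_{g,b}/s_g)\rangle\big),$$

with $\gamma_k=1$ for $k\le0$ and $\gamma_k=0$ for $k>N$. Define

$$H=\int_0^t\Big(1-2\sum_{k\in\mathbb Z}\rho(r-k)^2\gamma_k\Big)dr,\qquad\beta=\Gamma\Big(\sum_{g,b}s_g^2\rho_{g,b}^2\theta_{g,b}\Big),$$

$$\Pi=\beta\sum_{k=1}^N\chi(t-k)(\gamma_{k-1}+\gamma_k+\gamma_{k+1})(1+z_k),$$

$$X_g(W)=\varphi(\|y\|/\tau_g)\sum_b\rho_{g,b}\langle Wu_{g,b},y_{g,b}\rangle.$$

For absolute constants $C_1,C_2$ chosen below, let

$$F_0=C_2H+\frac{C_1}2\|y\|^2-4\Pi+\frac1{10}\sum_{k=1}^N\sqrt{1+\|w_k\|^2}.$$

Client $i\in I_g$ has objective $F_i=F_0-C_1X_g(W_i)$. Its stochastic gradient replaces $W_i$ by a fresh copy of $\hat W_i$, and is unbiased by linearity. Ungrouped clients have objective $F_0$ and exact gradients. By (5),

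$$f=F_0-C_1\bar X,\qquad\bar X=\sum_gX_g(s_gI).$$

**Lemma C.1.** There are absolute constants $C_1,C_2,C_3\ge1$ such that, for every design and all secrets and keys:

(a) Each $F_i$ is $C_3$-smooth, and $f(0)-\inf f\le C_3N$.

(b) For $i\in I_g$, we have $|\partial_tF_i|\le C_3\tau_g$ and $\|\nabla F_i-\nabla f\|\le C_3\tau_g/2$. For ungrouped clients the same holds with $1$ in place of $\tau_g$. The gradient noise has norm at most $C_3\sigma_i/\bar\epsilon$.

(c) If $z_N\le3/4$, then $\|\nabla f\|>1/125$.

*Proof.* We first bound the derivatives of each piece.

Along a unit direction $(\dot t,\dot y,\dot w)$, the first two derivatives of $\theta_{g,b}$ are bounded by $C\|\dot y_{g,b}\|/s_g$ and $C\|\dot y_{g,b}\|^2/s_g^2$. The first two derivatives of the argument of $\beta$ are therefore bounded by

$$C\sum_{(g,b)\text{ active}}\big(s_g^2+s_g\|\dot y_{g,b}\|+\|\dot y_{g,b}\|^2\big)\le C.$$

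At most four terms of $\Pi$ contribute at any $t$. Thus $\Pi$ and its first two derivatives are bounded by an absolute constant $C_\Pi$.

The Hessian of $H$ is bounded. Its $w$-part is block diagonal with bounded blocks, and its $t$-row involves at most two blocks. Also $|\partial_tH|\le1$ and $H\ge-(N+1)$.

Rescaling $(t,y)$ by $\tau_g$ shows that

$$\|\nabla X_g(W)\|\le C|W|,\qquad\|\nabla^2X_g(W)\|\le C|W|/\tau_g.\tag{6}$$

For the average $\bar X$, use $\sum_gs_g\|y_g\|\le\|y\|$, the bound on $r\varphi'(r)$, and the fact that $1/\tau_g\le20/\|y\|$ wherever the cutoff is nonzero. These give

$$|\bar X|\le\|y\|,\qquad\|\nabla_y\bar X\|\le3/2,\qquad|\partial_t\bar X|\le C_X\tag{7}$$

for an absolute constant $C_X$.

Choose $C_1=50(1+4C_\Pi)$ and $C_2=2(1+4C_\Pi+C_1C_X)$. Parts (a) and (b) follow from these bounds and (5), for sufficiently large $C_3$.

For (c), suppose that $z_N\le3/4$ and $\|\nabla f\|\le1/125$.

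*Step 1: $y$ is close to the target.* The $y$-gradient gives $\|y-\nabla_y\bar X\|\le1/50$. By (7), $\|y\|<2$, so all cutoffs equal one near $y$. Hence $\|y-U\|\le1/50$, where $U_{g,b}=s_g\rho_{g,b}u_{g,b}$.

*Step 2: the clock is next to an unfinished key.* The $t$-gradient gives $|\partial_tH|\le1/2$, which means

$$\sum_k\rho(t-k)^2\gamma_k\in[1/4,3/4].$$

This sum equals $1$ for $t\le0$. It equals $0$ for $t\ge N$, because $\gamma_N=0$. So $0<t<N$. The sum is a convex combination of two consecutive $\gamma_k$. Hence some $j\in\{1,\dots,N\}$ satisfies

$$|t-j|\le1,\qquad\gamma_j\le3/4,\qquad\gamma_{j-1}+\gamma_j+\gamma_{j+1}\ge1/4.$$

*Step 3: $\beta=1$.* The weights $s_g^2\rho_{g,b}^2=\|U_{g,b}\|^2$ sum to one. Blocks with $\rho_{g,b}<1/4$ have total weight at most $1/16$. By Step 1, blocks with $\|y_{g,b}-U_{g,b}\|>\|U_{g,b}\|/10$ have total weight at most $1/25$.

In every other block, $\|10y_{g,b}/s_g\|\ge9/4$, and the cosine between $y_{g,b}$ and $u_{g,b}$ is at least $0.99$. The inner product defining $\theta_{g,b}$ then exceeds $0.9$, so $\theta_{g,b}=1$. These blocks have total weight above $4/5$, which gives $\beta=1$.

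*Step 4: the gradient in $w_j$ is large.* Both $-H$ and $\Pi$ are nondecreasing in each $z_k$. Therefore $\nabla_{w_j}f=-\alpha\nabla z_j+\psi(w_j)/10$, where

$$\alpha\ge4\beta\chi(t-j)(\gamma_{j-1}+\gamma_j+\gamma_{j+1})\ge1.$$

Since $\gamma_j<1$, we have $z_j<4/5$. Lemma A.2 now gives a contradiction. ∎

Fix $c_0=1/(250C_3)$. The instance given to the algorithm is

$$\tilde F_i(x)=\frac{\bar\epsilon^2}{C_3L}F_i(Lx/\bar\epsilon).$$

By Lemma C.1 and (5), it satisfies Assumptions 1–3, even with diversity bounds $\zeta_i/2$. Its global gradient has norm above $2\epsilon$ wherever $z_N\le3/4$. We continue in the unscaled variables, in which the local step size is at most $1/(KC_3)$.

### C.2 The information needed to advance the clock

For a run of the algorithm, consider the queries to group $g$ at which $(g,b)$ is active. Let $A_{g,b}$ be the union of the supports of the matrices $\hat W_i$ used in these queries.

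Suppose one call to $i\in I_g$ increases $\sum_b|A_{g,b}|/D$ by at most $\lambda_i$. Define its *price* as $c_i=s_g^2\tau_g\lambda_i$. Ungrouped clients have price zero.

**Lemma C.2.** Suppose $\sum_ic_i\,\mathbb EN_i\le N/112$ on every instance of the design. Then, for large $D$, there are secrets and keys for which, with probability at least $1/2$, all query points and the output satisfy $z_N\le3/4$.

*Proof.* Call $\mathcal A=(A_{g,b})$ a *pattern*. Each $A_{g,b}$ is a union of cells, so the number of patterns does not depend on $D$. Call a block *exposed* if $|A_{g,b}|>D/2$. Call $k\in\{1,\dots,N\}$ a *barrier* if

$$\sum_gs_g^2\,\mathbf 1\big[\text{some exposed }(g,b)\text{ has }|k-b\tau_g|<\tau_g+2\big]\le\frac12.$$

*A barrier is likely to exist.* Group $g$ has at most $2\sum_{i\in I_g}\lambda_iN_i$ exposed blocks. Each affects at most $2\tau_g+5\le7\tau_g$ indices $k$. If there is no barrier, summing over $k$ gives $N/2<14\sum_ic_iN_i$. By Markov's inequality, this has probability at most $1/4$.

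*A simulation for each pattern.* Fix a pattern that has a barrier, and let $k_\ast$ be its first barrier. Modify the client functions as follows.

- For each unexposed block, replace $\theta_{g,b}$ by zero. In $X_g$, replace $u_{g,b}$ by its restriction to $A_{g,b}$.
- For each $k\ge k_\ast$, replace $\gamma_k$ by zero and delete term $k$ of $\Pi$.

Run the algorithm on the modified functions, using the same randomness for the server and the samples. This simulated run is independent of the keys $e_k$ with $k\ge k_\ast$. It is also independent of the coordinates of each unexposed $u_{g,b}$ outside $A_{g,b}$.

Let $\mathcal O$ be the open set on which $z_k<3/4$ for all $k\ge k_\ast$, and $\langle u_{g,b},\psi(10y_{g,b}/s_g)\rangle<3/4$ for all unexposed blocks.

At a simulated query point or output, the revealed coordinates contribute at most $1/\sqrt2<0.71$ to any of these inner products. By Hoeffding's inequality, the other coordinates contribute more than $0.04$ with probability at most $e^{-D/1250}$.

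Take a union bound over patterns, blocks, keys, and the at most $nKR+1$ points of each simulation. None of these counts depends on $D$. For large $D$, with probability at least $3/4$, every simulation stays in its set $\mathcal O$.

*The real run agrees with a simulation.* On $\mathcal O$, the gates replaced by zero already vanish, as do the terms $k>k_\ast$ of $\Pi$. Term $k_\ast$ also vanishes. Indeed, if $\chi(t-k_\ast)\ne0$, the barrier condition bounds the argument of $\beta$ by $1/2$, so $\beta=0$. Thus the modification leaves $F_0$ and its gradient unchanged on $\mathcal O$.

Suppose the real run's pattern has a barrier and the simulation for that pattern stays in $\mathcal O$. If the two runs agree before a query, their query point is the same and lies in $\mathcal O$. By the definition of the pattern, the matrix used in that query is supported in $A_{g,b}$ for each active block of the client's group. The two answers therefore agree. By induction, the runs coincide.

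With probability at least $1/2$, all real query points and the output thus satisfy $z_N<3/4$. Averaging over the secrets and keys gives a fixed instance with this property. ∎

We now build two designs. For each, we find a probability vector $\pi$ and a number $B'$ such that every grouped client satisfies

$$c_i\le\frac{C\pi_i}{p_iB'}.\tag{8}$$

### C.3 The diversity term

Set

$$B'=Z/\bar\epsilon,\qquad\pi_i=\frac{\zeta_i}{m^2p_iZ},\qquad r_i=mp_iB'.$$

For $g\ge0$, let $\tau_g=2^g$ and $I_g=\{i:\tau_g\le\zeta_i/\bar\epsilon<2\tau_g\}$. For $i\in I_g$, condition (B) and $c_0\le1/6$ give

$$r_i^2\ge\tau_g,\qquad\tau_gr_i\le\frac m{32},\qquad\frac{\tau_g}{mr_i}\le\pi_i<\frac{2\tau_g}{mr_i}.\tag{9}$$

Put $\hat s_g^2=\sum_{i\in I_g}\pi_i$, and discard the groups with $\hat s_g^2<1/(4\tau_g)$. They have total weight at most $1/2$. Normalize the remaining $\hat s_g$ to obtain amplitudes $s_g\le\sqrt2\,\hat s_g$.

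For a client $i$ in a retained group, let $\phi_i$ be the power of two satisfying

$$\frac1{8r_i^2\hat s_g^2}<\phi_i\le\frac1{4r_i^2\hat s_g^2},$$

and let $h_i=\tau_gr_i\hat s_g$. By (9), $\phi_i\le1$ and $h_i\le m\hat s_g/32$.

Choose $D_0$ so that all $\phi_iD_0$ are integers. Within each group, let the clients in turn add $h_i$ to the $\phi_iD_0$ least loaded cells. The average final load is

$$\sum_{i\in I_g}h_i\phi_i\ge\sum_{i\in I_g}\frac{\tau_g}{8r_i\hat s_g}\ge\frac{m\hat s_g}{16}.$$

By Lemma A.3, every cell has load at least $m\hat s_g/32$.

On each cell chosen by client $i$, let $W_i$ equal $ms_gh_i$ divided by that cell's final load. Let it be zero elsewhere, and take $\hat W_i=W_i$. Then $\frac1m\sum_{i\in I_g}W_i=s_gI$ and

$$|W_i|\le32\sqrt2\,h_i\sqrt{\phi_i}\le23\tau_g.$$

So (5) holds.

By Lemma C.1(b), a local run moves the clock by at most $\tau_g$ from its starting value. It therefore meets at most four active blocks of group $g$. A call has at most two runs, so we may take $\lambda_i=8\phi_i$. This gives

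$$c_i\le\frac{4\tau_g}{r_i^2}\le\frac{4\pi_i}{p_iB'},$$

which is (8). This is the only use of the restriction on local steps. With arbitrary query points one may take $\lambda_i=2K\phi_i$ instead.

### C.4 The local variance term

Assume $V>0$. Set $B'=V/(K\bar\epsilon^2)$ and $\pi_i=k_ia_i^2/m^2$, which sums to one by (2). For $g\in\mathbb Z$, let

$$I_g=\{i:2^g\le a_i<2^{g+1}\},\qquad\hat s_g=2^g|I_g|/m.$$

Ranks are distinct, so $|I_g|^2\le2\sum_{i\in I_g}k_i$. Hence $\sum_g\hat s_g^2\le2$.

Retain the nonempty groups with $1/2\le2^g\le4\Lambda$. Clients with $a_i<1/2$ have $\pi$-weight at most $1/4$. Clients with $a_i>4\Lambda$ also have weight at most $1/4$, because $\pi_i=\nu_i/(m^2Va_i)$.

Let $S^2$ be the sum of $\hat s_g^2$ over the retained groups. The numbers $a_i$ decrease with rank, so $k_i\le\sum_{j\ge0}|I_{g+j}|$ for $i\in I_g$. By Cauchy–Schwarz,

$$\frac12\le\sum_{g\text{ retained}}\sum_{i\in I_g}\pi_i\le4\sum_{j\ge0}2^{-j}\sum_{g\text{ retained}}\hat s_g\hat s_{g+j}\le8\sqrt2\,S.$$

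Thus $S\ge1/23$. For the retained groups, define

$$s_g=\hat s_g/S,\qquad\tau_g=\max\{1,2^g/4\},\qquad W_i=(2^g/S)I.$$

Then $|W_i|\le92\tau_g$. Condition (A) gives $\tau_g\le\Lambda\le\zeta_{\min}/\bar\epsilon$.

Let $q_i=\lceil\sigma_i^2/(a_i\bar\epsilon)^2\rceil$, and take $D_0$ divisible by all $q_i$. Split the cells into $q_i$ equal slices. Let $\hat W_i$ equal $q_iW_i$ on a uniformly chosen slice and zero elsewhere. Its mean is $W_i$, and

$$|\hat W_i-W_i|=|W_i|\sqrt{q_i-1}\le23\sigma_i/\bar\epsilon.$$

So (5) holds. Each query reveals one slice of at most two blocks, wherever it is placed. We may therefore take $\lambda_i=2K/q_i$.

If $i,j\in I_g$ and $k_j>k_i$, then $1/8<(a_j/a_i)^3\le k_i/k_j$. Hence $|I_g|\le8k_i$ and $s_g\le184a_ik_i/m$. Using $\tau_g\le2a_i$ and $a_i^3=\sigma_i^2/(p_ik_iV)$, we obtain

$$c_i\le C\,\frac{a_i^2k_i^2}{m^2}\cdot\frac{K\bar\epsilon^2a_i^3}{\sigma_i^2}=\frac{C\pi_i}{p_iB'},$$

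which is (8).

### C.5 Conclusion

If the algorithm follows $p$, then (8) gives $\sum_ic_i\mathbb EN_i\le CnR/B'$. Lemma C.2 therefore applies whenever $R\le cNB'/n$. Use the design with the larger $B'$. Since $N\ge L\Delta/(2\bar\epsilon^2)$ and $\bar\epsilon=\epsilon/c_0$, the lower bound follows. Theorem 4.1 supplies the matching upper bound. ∎

## D Proof of optimal sampling probability

### D.1 Proof of Theorem 4.3

Direct substitution gives $Z(p^\zeta)=Z_\star$. If some $\sigma_i>0$, then under $p^\sigma$ we have $\nu_i\propto i^{-1/5}\sigma_i^{6/5}$. We may thus take $k_i=i$, and substitution gives $V(p^\sigma)=V_\star$. If all $\sigma_i$ vanish, the noise term is absent.

**Lower bound.** Build the design of Appendix C.3 from $p^\zeta$. Condition (B) holds because

$$p_i^\zeta\zeta_iZ_\star=\frac{\zeta_i^{3/2}Z_\star^{1/2}}m\le\frac{\zeta_{\max}^2}m\le\epsilon^2,\qquad\frac{(mp_i^\zeta Z_\star)^2}{\zeta_i}=Z_\star\ge\zeta_{\min}.$$

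For this design, $\pi_i\propto\zeta_i/p_i^\zeta\propto\sqrt{\zeta_i}$, so $\pi=p^\zeta$.

Build the design of Appendix C.4 from $p^\sigma$; that construction uses only (A). Here $\pi_i\propto i^{1/3}\nu_i^{2/3}\propto i^{1/5}\sigma_i^{4/5}$, so $\pi=p^\sigma$.

In both designs, (8) becomes $c_i\le C/B'$ for every client. Hence $\sum_ic_iN_i\le CnR/B'$, however the clients are selected. Lemma C.2 gives the two terms of the lower bound.

**Upper bound.** Run Algorithm 1 with sampling distribution $p=\frac12(p^\zeta+p^\sigma)$. Compute $a_i$ and $\Lambda$ from $p^\sigma$, and set $B=2Z_\star/\epsilon+2V_\star/(K\epsilon^2)$.

The bias bound is unchanged. In (4), use $p_i\ge p_i^\zeta/2$ for the first sum and $p_i\ge p_i^\sigma/2$ for the second. Then (4) holds with the new $B$, and the rest of Appendix B applies. ∎

### D.2 Sampling by the current diversities

Assume exact gradients, and assume (A) and (B) for $p^D$. In each round, an outside party samples clients in proportion to $\|\nabla F_i(x)-\nabla f(x)\|$ at the current model. It reports the probabilities using a number of bits that does not depend on the dimension. We show that $\Omega(\mathcal R(p^D))$ rounds remain necessary.

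Condition (B) gives $\zeta_{\max}\le\sqrt m\,\epsilon$, so (A) gives $\zeta_{\max}\le\frac12\sum_i\zeta_i$. By the polygon inequality, there are $v_i\in\mathbb R^2$ with $\|v_i\|=\zeta_i/2$ and $\sum_iv_i=0$.

Take the instance of Appendix C.3 for $p^D$. Add two new coordinates $x'$, and add $\langle v_i,x'\rangle$ to $\tilde F_i$. The global objective is unchanged, and client $i$ now has diversity in $[\zeta_i/2,\zeta_i]$ at every point. Its sampling probability is always at most $2p_i^D$, so $\mathbb EN_i\le2nRp_i^D$.

The added terms involve neither the secrets nor the clock. The full list of selected clients and reported bits has a number of possible values that does not depend on $D$. In Lemma C.2, simulate the algorithm for every such list as well as every pattern, and include all these simulations in the union bound. The rest of the proof is unchanged. ∎
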